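# Small Relevant Sets Are Hard to Find on Almost Every Input

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of input features is δ-relevant for a classifier decision if fixing it and randomising all other features preserves the decision with probability at least δ. Macdonald, Wäldchen, Hauch and Kutyniok proved that the minimum size of such a set among $d$ features cannot be approximated within $d^{1-\alpha}$ in the worst case, unless $\mathsf P=\mathsf{NP}$. We first determine the exact threshold: the trivial factor $d-\lfloor\log_2(1/\delta)\rfloor$ can be improved at all if and only if $\mathsf P=\mathsf{PP}$. We then remove the restriction to the worst case. For $\delta>1/2$ we construct one constant-depth ReLU network per dimension for which almost every input has a δ-relevant set of size at most $d^\alpha$. Yet, unless $\mathsf{PP}\subseteq\mathsf{BPP}$, no efficient algorithm can discard even one feature on an inverse polynomial fraction of the inputs.

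## 1 Introduction

A prediction can be explained by a few features that make it likely whatever happens to the others. Macdonald, Wäldchen, Hauch and Kutyniok [15] formalised this idea and showed that approximating the size of a smallest explanation within $d^{1-\alpha}$ is NP-hard. Their companion paper [21] proves that the exact problem is $\mathsf{NP}^{\mathsf{PP}}$-complete and that the inapproximability survives a gap in the probability. Checking a given set is PP-hard [10, 21]. Later work established hardness for decision trees [1], where Kozachinskiy [13] obtained the factor $d^{1-\alpha}$ unless SAT has quasi-polynomial algorithms. There are related hardness results for empirical distributions [2] and for sparse linear explanations [12]. A gap of one feature against all features appears in [16] for a different, global and exact, notion of sufficiency.

These results concern the worst case. The reduction in [15], for example, explains the all-ones input of a classifier built around that input. It leaves open whether typical decisions of a fixed network are easy to explain. Indeed, Blanc, Lange and Tan [4] efficiently explain random inputs, with explanations of size polynomial in the average size of *exact* certificates.

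We strengthen the theorem of [15] in its factor and in the range of inputs to which it applies.

| | Classifier | Input | Factor ruled out | Hypothesis |
|---|---|---|---|---|
| [15] | worst case | worst case | $d^{1-\alpha}$ | $\mathsf P\ne\mathsf{NP}$ |
| Theorem 1 | worst case | worst case | every non-trivial factor | $\mathsf P\ne\mathsf{PP}$ |
| Theorem 2 | worst case | uniformly random | $\Omega(d)$ | $\mathsf{PP}\not\subseteq\mathsf{BPP}$ |
| Theorem 3 | fixed | uniformly random | $d^{1-\alpha}$ | $\mathsf{PP}\not\subseteq\mathsf{BPP}$ |
| Theorem 3 | fixed | uniformly random | $d/\log^9d$ | randomised ETH |

Section 2 recalls the framework, and Section 3 states and proves these theorems. Section 4 studies two relaxations: a gap in the probability, and unlimited preprocessing of the classifier.

**Notation.** We write $[d]=\{1,\dots,d\}$ and take logarithms to base two. A binary vector $a$ has Hamming weight $|a|$ and represents the integer $\operatorname{val}(a)$. Indicators are written $\mathbf 1[\cdot]$, and $(t)_+=\max\{t,0\}$ is the ReLU. Unspecified distributions are uniform. *Negligible* means $d^{-\omega(1)}$.

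We use the strong exponential time hypothesis (SETH) through its consequence that CNF-SAT in $n$ variables has no algorithm with running time $(2-\varepsilon)^n$ times a polynomial in the input size. Randomised ETH excludes randomised $2^{o(n)}$-time algorithms for 3-SAT.

## 2 Rate-distortion setting

Let $\Phi\colon\{0,1\}^d\to\{0,1\}$ be a classifier, $x$ an input and $S\subseteq[d]$. Coordinates in $S$ are *fixed* and the others are *free*. The symbols $\Pr_S$ and $\mathbb E_S$ refer to a random vector $y$ that agrees with $x$ on $S$ and is uniform on the complement $S^c$. Put
$$v(S)=\Pr\nolimits_S\big(\Phi(y)=\Phi(x)\big).$$
In the terminology of [15], the set $S$ has rate $|S|$ and distortion $(1-v(S))/2$. Evaluating the rate-distortion function therefore means minimising $|S|$ subject to a lower bound on $v(S)$.

Classifiers are given as Boolean circuits. For integers $t$ we have $\mathbf 1[t\ge0]=(t+1)_+-(t)_+$. Hence constant-depth threshold circuits of polynomial size are computed exactly by ReLU networks of constant depth and polynomial size. This covers AND, OR, majority, parity and the comparison of binary numbers.

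## 3 Complexity theoretic analysis

### 3.1 Discrete problem formulation

Fix a rational $\delta\in(0,1)$. A set $S$ is *δ-relevant* if $v(S)\ge\delta$.

**Definition 1** (Min-Relevant-Input [15]).
*Given:* a classifier $\Phi$ and an input $x$.
*Minimise:* $k\in[d]$ such that some δ-relevant set has at most $k$ elements.

We denote the minimum by $k^*=k^*(\Phi,x)$. A number $k$ is a *ρ-approximation* if $k^*\le k\le\rho k^*$.

Let $c=\lfloor\log(1/\delta)\rfloor$ and $d>c$. Every set of size $d-c$ is δ-relevant, because then $y=x$ with probability $2^{-c}\ge\delta$. So the factor $d-c$ is achieved without looking at the classifier. This is optimal.

**Theorem 1.** *It is PP-hard to distinguish $k^*=1$ from $k^*=d-c$, even for ReLU networks with one hidden layer and a thresholded output. The following are equivalent.*

1. *Some polynomial time algorithm has a factor $\rho(d)<d-c$ for all large $d$.*
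2. *Some polynomial time algorithm computes $k^*$ exactly.*
3. $\mathsf P=\mathsf{PP}$.

*Moreover, $k^*$ can be computed in time $2^d\operatorname{poly}(|\Phi|)$. Under SETH, no factor below $d-c$ can be achieved in time $(2-\varepsilon)^d\operatorname{poly}(|\Phi|)$ for any $\varepsilon>0$.*

A linear factor remains hard when the input is random. From now on, success probabilities are taken over a uniform $x$ and the coins of the algorithm.

**Theorem 2.** *Let $\delta>1/2$ and $\varepsilon>0$. There is $\gamma>0$ such that, unless $\mathsf{PP}\subseteq\mathsf{BPP}$, no randomised polynomial time algorithm returns a $\gamma d$-approximation with probability at least $1/2+\varepsilon$ for every classifier of large dimension $d$. This holds already for ReLU networks of constant depth.*

In our main result the classifier is fixed as well, so no part of the instance is chosen adversarially.

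**Theorem 3.** *Let $\delta>1/2$, $\alpha\in(0,1)$ and $h(d)=d^\alpha$. There are constant-depth ReLU networks $\Phi_d,\Phi_d'\colon\{0,1\}^d\to\{0,1\}$, constructible in time $\operatorname{poly}(d)$, such that*
$$k^*(\Phi_d,x)<h(d)\quad\text{for all but a negligible fraction of the inputs }x.$$
*Unless $\mathsf{PP}\subseteq\mathsf{BPP}$, there is no constant $C$ for which a randomised polynomial time algorithm does either of the following for all large $d$.*

*(a) It finds a δ-relevant set $S\neq[d]$ for $\Phi_d$ and $x$ with probability at least $d^{-C}$.*

*(b) It returns a $d/h(d)$-approximation of $k^*(\Phi'_d,x)$ with probability at least $1/2+d^{-C}$.*

*Under randomised ETH, such networks also exist for $h(d)=\log^9d$.*

Several features of Theorem 3 are best possible.

- Part (a) fails for $\delta\le1/2$, since the empty set is then δ-relevant for every input in the larger class.
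- For $h(d)\le\sqrt d$, a random choice between $\lfloor d/h(d)\rfloor$ and $d$ succeeds in part (b) with probability at least $1/2$.
- The hypothesis $\mathsf{PP}\not\subseteq\mathsf{BPP}$, which follows from $\mathsf{NP}\not\subseteq\mathsf{BPP}$, is necessary. If it fails, Toda's theorem [19] gives $\mathsf{NP}^{\mathsf{PP}}\subseteq\mathsf{NP}^{\mathsf{BPP}}\subseteq\mathsf{PH}\subseteq\mathsf P^{\mathsf{PP}}\subseteq\mathsf{BPP}$, and prefix search finds smallest relevant sets.

Thus discarding one feature of $\Phi_d$ on a small fraction of its inputs is as hard as optimally explaining every circuit on every input.

### 3.2 Inapproximability in the worst case

We first turn a counting problem into a monotone function whose acceptance probability lies just above or just below a prescribed value. We then arrange that fixing its variables cannot help.

**Definition 2** (Count).
*Given:* a CNF formula $\psi$ in $n$ variables and an integer $1\le K\le2^n$.
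*Decide:* which of the following holds for the number $\#\psi$ of satisfying assignments.
*Yes-instances:* $\#\psi\ge K$.
*No-instances:* $\#\psi\le K-2$.

Deciding $\#\psi\ge K$ is PP-complete [17], and the case $K=1$ is CNF-SAT. Adding an unused variable and doubling $K$ establishes the promise. Repeating this step lets us assume that $n$ exceeds any given constant.

The next lemma uses the Hamming weight to enforce monotonicity, as in Berkowitz's slice functions [3].

**Lemma 1.** *Let $\sigma$ be a rational number in a fixed compact subinterval of $(0,1)$. Let $(\psi,K)$ be an instance of Count with $n$ large, and put $s=\lceil2\log n\rceil$. One can construct in polynomial time a monotone function $g\colon\{0,1\}^n\times\{0,1\}^s\to\{0,1\}$ of variables $(a,z)$ such that*

1. *$\Pr(g=1)\ge\sigma$ for Yes-instances;*
2. *$\Pr(g=1)<\sigma-2^{-n-s}$ for No-instances;*
3. *$\Pr(g=1\mid a_i=0)\le\Pr(g=1)-2^{-s-1}$ for every $i\in[n]$.*

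*Proof.* Division with remainder gives integers $\tau$ and $0\le\kappa<2^n$ with
$$\tau2^n+\kappa=\lceil\sigma2^{n+s}\rceil-3n2^{n-1}-K.$$
Define
$$H(a)=\tau+3|a|+\psi(a)+\mathbf 1[\operatorname{val}(a)<\kappa],\qquad g(a,z)=\mathbf 1[\operatorname{val}(z)+H(a)\ge2^s].$$
Since $\tau=\sigma2^s+O(n)$ and $2^s\ge n^2$, we have $0\le H(a)\le2^s$ for large $n$. Exactly $H(a)$ vectors $z$ therefore satisfy $g(a,z)=1$. Summing over $a$ gives
$$2^{n+s}\Pr(g=1)=\lceil\sigma2^{n+s}\rceil+\#\psi-K,$$
which proves 1 and 2.

Changing $a_i$ from 0 to 1 increases $H$ by at least $3-2=1$. So $g$ is monotone and $\mathbb E[H\mid a_i=0]\le\mathbb EH-1/2$. Dividing by $2^s$ proves 3. ∎

*Proof of Theorem 1.* Let $(\psi,K)$ be an instance of Count, take $s$ as in Lemma 1, and put $t=s+2$. For $e\in\{0,1\}^{4t}$ let $G(e)=\mathbf 1[|e|\ge t]$. By Hoeffding's inequality, for large $n$,
$$\pi:=\Pr(G=1)\ge1-\exp(-t/2)\ge(1+\delta)/2.$$
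Apply Lemma 1 with $\sigma=\delta/\pi\in[\delta,2\delta/(1+\delta)]$. On the variables $y=(y_0,a,z,e)$ define
$$\Phi(y)=\big(\neg y_0\wedge g(a,z)\wedge G(e)\big)\vee\mathbf 1[y=0],\qquad x=0.$$
As in [15], the last disjunct ensures $\Phi(x)=1$. The dimension is $d=n+O(\log n)$.

**Necessity.** For a Yes-instance, fixing only $y_0$ gives $v\ge\pi\sigma=\delta$. Hence $k^*=1$.

**Sufficiency.** Consider a No-instance and a set $S$ with $|S^c|>c$, so that $2^{-|S^c|}<\delta$. We have
$$v(S)\le\Pr\nolimits_S(g=1)\Pr\nolimits_S(G=1)+2^{-|S^c|}.$$
If fewer than $t$ coordinates of $e$ are free, the product vanishes and $v(S)<\delta$. Assume that at least $t$ are free. By monotonicity, fixing coordinates to zero cannot increase either probability. If all coordinates of $a$ are free, property 2 gives
$$v(S)<\pi(\sigma-2^{-n-s})+2^{-n-t}\le\delta.$$
If some coordinate of $a$ is fixed, properties 2 and 3 give
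$$v(S)<\pi(\sigma-2^{-s-1})+2^{-t}\le\delta.$$
Thus $k^*=d-c$.

**The network.** Suppose $\psi$ has $m$ clauses, of which $a$ violates $\nu(a)$. Each clause contributes one ReLU to $\nu$. Put
$$\Lambda=\operatorname{val}(z)+\tau+3|a|+(\kappa-\operatorname{val}(a))_+-(\kappa-1-\operatorname{val}(a))_+-2^s.$$
Then $g=\mathbf 1[\Lambda+\psi\ge0]=\mathbf 1[F\ge0]$, where $F=(m+1)(\Lambda+1)-\nu$. Choose an integer $W>\max|F|$ of polynomial bit length. Then $\Phi(y)=1$ if and only if
$$F-Wy_0-W(t-|e|)_++(t+1)W(1-|y|)_+\ge0.$$
Since $y_i=(y_i)_+$, this is a network with one hidden layer.

**Consequences.** An algorithm with a factor below $d-c$ returns a value below $d-c$ exactly on the Yes-instances. So statement 1 implies statement 3. The SETH bound follows too, because $d=n+O(\log n)$. Deciding $k^*\le k$ lies in $\mathsf{NP}^{\mathsf{PP}}$, which equals $\mathsf P$ if $\mathsf P=\mathsf{PP}$. So 3 implies 2, and 2 clearly implies 1.

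For the exact algorithm, tabulate for every $U\subseteq[d]$ whether flipping $x$ on $U$ preserves the label. The sum of this table over $U\subseteq S^c$ is $2^{|S^c|}v(S)$. All these sums are obtained with $d2^d$ additions by summing along one coordinate at a time. ∎

### 3.3 Inapproximability on random inputs

For a random input, fixed variables may take either value, so monotonicity no longer protects $g$. We protect it with a linear code instead, following the construction of resilient functions in [6].

*Proof of Theorem 2.* Choose a constant $J$ with $\mu=1-2^{-J}>2\delta-1$. Apply Lemma 1 with $\sigma=(2\delta-1)/\mu$.

Choose a Hamming code of constant length $\ell\ge3$ with $2J/(\ell+1)\le\varepsilon/2$. It has density $1/(\ell+1)$, no two codewords are adjacent, and every other word is adjacent to a codeword. Also let $\Gamma$ be a generator matrix of a binary linear code of dimension $1+n+s$ and relative distance at least an absolute constant $\gamma_0>0$. Such a matrix can be constructed in polynomial time [11].

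The input $y$ consists of $2J$ blocks of length $\ell$ and a vector $e$. Write $(r,a,z)=\Gamma e$ over $\mathbb F_2$, where $r$ is one bit. Let $X_1$ indicate that one of the first $J$ blocks is a Hamming codeword, and let $X_0$ indicate the same for the last $J$ blocks. Define
$$\Phi(y)=\begin{cases}X_1&\text{if }X_1\ne X_0\text{ and }g(a,z)=1,\\ r&\text{otherwise.}\end{cases}$$
This is a network of constant depth.

Suppose $|S|<\gamma_0d/2$. For large $n$, this is less than the distance of the code generated by $\Gamma$. Every non-zero combination of rows of $\Gamma$ then involves a free coordinate, so $\Gamma e$ is uniform. It is also independent of the blocks. Consequently
$$\mathbb E_S[2\Phi(y)-1]=\Pr(g=1)\,\mathbb E_S[X_1-X_0].$$

With probability at least $1-\varepsilon/2$, no block of $x$ is a codeword. For such $x$, each block of $y$ is a codeword with probability at most $1/2$. Hence $|\mathbb E_S[X_1-X_0]|\le\mu$. Both $\mu$ and $-\mu$ are attained: free one suitable coordinate in each block of one group, fix all other block coordinates, and leave $e$ free.

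For these $x$ and large $d$, the maximum of $v(S)$ over $|S|<\gamma_0d/2$ is thus $\frac12+\frac\mu2\Pr(g=1)$, and it is attained with $|S|\le2J\ell$. So Yes-instances give $k^*\le2J\ell$ and No-instances give $k^*\ge\gamma_0d/2$.

Take $\gamma=\gamma_0/(5J\ell)$. Running the assumed algorithm on a random $x$ decides Count with probability at least $1/2+\varepsilon/2$. Hence $\mathsf{PP}\subseteq\mathsf{BPP}$. ∎

### 3.4 Inapproximability for a fixed network

The proof of Theorem 3 has three steps. First, we build a classifier whose relevant sets act as messages to a randomised verifier. Second, we recall that the permanent is hard on average. Third, we choose a verifier that checks the permanent of a matrix contained in $x$.

The difficulty is that $S$ may fix any coordinates, including those that supply the verifier's randomness. Our classifier consults the verifier only when these coordinates look very different from a typical input, which forces many of them to be free. In all other cases it outputs the parity of its input.

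**The construction.** A *verifier* is a function $V\colon\{0,1\}^n\times\{0,1\}^N\times\{0,1\}^M\to\{0,1\}$, with $M\ge1$, such that
$$p(u,w):=\Pr\nolimits_r\big(V(u,w,r)=1\big)\ge\tfrac12\quad\text{for all }u,w.$$
Let $L$ be a positive multiple of 16. Put $B=n+N+1+2M$ and $d_0=n+BL$. For $d\ge d_0$, divide $y\in\{0,1\}^d$ as follows.

- The first $n$ coordinates form the *instance* $u(y)$.
- There are $n+N+1$ *message blocks* of length $L$. Each is read as 1 if its weight exceeds $L/2$, and as 0 otherwise. They yield $u'(y)\in\{0,1\}^n$, $w(y)\in\{0,1\}^N$ and a bit $b(y)$.
- There are $M$ pairs of *coin blocks*, each block of length $L$. The bit $r_j(y)$ is the parity of all coordinates in pair $j$. A coin block is *open* if its weight is at least $5L/8$.
- The remaining coordinates are padding.

Call $y$ *active* if all coin blocks are open and $u'(y)=u(y)$. Define
$$\Phi_V(y)=\begin{cases}b(y)&\text{if $y$ is active and }V(u(y),w(y),r(y))=1,\\ 1-b(y)&\text{if $y$ is active and }V(u(y),w(y),r(y))=0,\\ y_1\oplus\dots\oplus y_d&\text{if $y$ is not active.}\end{cases}$$

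Call $x$ *typical* if each of its $B$ blocks has weight in $[7L/16,9L/16]$. By Hoeffding's inequality, all but a fraction $2B\exp(-L/128)$ of the inputs are typical. A typical input is not active.

**Lemma 2.** *The following hold for $\Phi_V$ and every typical $x$.*

*(i) For every $w$ there is a set $S$ with $|S|\le d_0$ and $v(S)\ge p(u(x),w)-B\exp(-L/128)$.*

*(ii) Suppose $4M/\sqrt L<\delta-1/2$. Then every δ-relevant set $S\ne[d]$ satisfies*
$$Q(S):=\mathbb E_S\Big[\mathbf 1[u'(y)=u(y)]\,\big(p(u(y),w(y))-\tfrac12\big)\Big]\ge\delta-\tfrac12.$$

*(iii) If $j$ instance coordinates are free, then $\Pr_S(u'(y)=u(y))\le2^{-j}$.*

*Proof.* (i) Assign a target bit to each block. The targets of the message blocks spell $(u(x),w,\Phi_V(x))$, and all coin blocks have target 1. Fix the instance coordinates. In each block, fix exactly the coordinates on which $x$ equals the target.

At least $7L/16$ coordinates of each block are fixed. The expected number of its coordinates equal to the target is therefore at least $23L/32$. By Hoeffding's inequality, this number is below $5L/8$ with probability at most $\exp(-L/128)$. Every coin block has a free coordinate, so $r(y)$ is uniform. If no block falls short and $V(u(x),w,r(y))=1$, then $\Phi_V(y)=\Phi_V(x)$. A union bound proves (i).

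(ii) Suppose some coin block has fewer than $L/16$ free coordinates. Its weight then stays below $9L/16+L/16=5L/8$, so it is never open. Thus $\Phi_V$ is the parity on the whole subcube. As $S\neq[d]$, this gives $v(S)=1/2<\delta$, a contradiction.

So every coin block has $f\ge L/16$ free coordinates, where $f$ depends on the block. For one such block, let $O$ indicate that it is open and let $\chi=(-1)^{\text{weight}}$. Since $\mathbb E_S\chi=0$,
$$\beta:=\mathbb E_S[\chi O]=-\mathbb E_S[\chi(1-O)].$$
Up to sign, the last expectation is $2^{-f}$ times a partial sum $\sum_{i=0}^t(-1)^i\binom fi$. This sum is either empty or equal to $(-1)^t\binom{f-1}t$, and $\binom{f-1}{t}\le2^f/\sqrt f$. We obtain two bounds:
$$|\beta|\le\Pr\nolimits_S(O=0)\qquad\text{and}\qquad|\beta|\le4/\sqrt L.\tag{1}$$

Let $\lambda$ be the probability that all coin blocks are open. Let $O_j$ indicate that both blocks of pair $j$ are open, and let $\beta,\beta'$ belong to these two blocks. By independence,
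$$\mathbb E_S[(-1)^{r_j}O_j]=\beta\beta',\qquad\mathbb E_S[(-1)^{r_j}(1-O_j)]=-\beta\beta'.$$
The bit $r_j$ is uniform. Hence the law of $(O_j,r_j)$ has total variation distance $|\beta\beta'|$ from the product of its marginals. Applying the first bound in (1) to $\beta$ and the second to $\beta'$ gives
$$|\beta\beta'|\le4(1-\lambda)/\sqrt L.$$

The value $\Phi_V(y)$ is a function of the $M$ pairs $(O_j,r_j)$ and of the coordinates outside the coin blocks. These $M+1$ groups are independent. Replacing $r$ by fresh uniform bits in this function therefore changes $v(S)$ by at most $4M(1-\lambda)/\sqrt L$.

After the replacement, condition on everything except $r$. In the inactive case the output is uniform, because the parity contains $r_1$ as a summand. In the active case it equals $\Phi_V(x)$ with probability $p$ or $1-p\le p$, where $p=p(u(y),w(y))$. Whether the coin blocks are open is independent of the instance and the message. Altogether,
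$$v(S)-\tfrac12\le\lambda\,Q(S)+(1-\lambda)\frac{4M}{\sqrt L}.$$
The left side is at least $\delta-1/2$. The right side is a convex combination of $Q(S)$ and a number smaller than $\delta-1/2$. This proves (ii).

(iii) The message $u'(y)$ is independent of the $j$ free instance coordinates. ∎

The second step is the theorem of Cai, Pavan and Sivakumar [5]. We include their argument because we also need it for superpolynomial running times. Below, $T(m)\ge m$ is a non-decreasing, efficiently computable integer function.

**Lemma 3.** *Suppose a randomised algorithm runs in time $T(m)$ and, for all large $m$, returns $\operatorname{per}A$ with probability at least $1/T(m)$ for uniform $A\in\{0,\dots,2^m-1\}^{m\times m}$. Then the permanent of every $m\times m$ zero-one matrix can be computed with bounded error in time $T(m)^{O(1)}$.*

*Proof.* Let $m$ be large and write $T=T(m)$. By Chinese remaindering, it suffices to work modulo $m$ distinct primes $q\in[T^{10},2T^{10}]$. We reduce a permanent of order $j+1\le m$ over $\mathbb F_q$ to a single permanent of order $j$. Once $j<20\log T$, we use Ryser's formula instead, which takes time $T^{O(1)}$.

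Let $j\ge20\log T$. Lift each entry of a uniform $j\times j$ matrix over $\mathbb F_q$ to a random representative in $[0,q\lfloor2^j/q\rfloor)$. The result is within distance $j^2q2^{-j}\le1/(2T)$ of the distribution in the hypothesis. We can thus compute uniformly random permanents of order $j$ over $\mathbb F_q$ with probability at least $1/(2T)$.

Let $A_1,\dots,A_{j+1}$ be the submatrices in the expansion of the given permanent along its first row. Let $I(t)$ be the matrix polynomial of degree at most $j$ with $I(i)=A_i$. For independent uniform matrices $U_0,U_1$, put
$$C(t)=I(t)+(U_0+tU_1)\prod_{i=1}^{j+1}(t-i).$$
The polynomial $f(t)=\operatorname{per}C(t)$ has degree at most $j(j+2)\le T^2$. Its values at $1,\dots,j+1$ determine the desired permanent.

At all other points, the matrices $C(t)$ are uniform and pairwise independent. Run the algorithm on each of them with fresh coins. The expected number of correct answers is at least $q/(4T)$. By Chebyshev's inequality, at least $q/(8T)$ are correct, except with probability $16T/q$.

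Given at most $q$ point-value pairs, Sudan's algorithm [18] lists in time $\operatorname{poly}(q)$ all polynomials of degree at most $D$ that agree with at least $2\sqrt{qD}$ of them. Take $D=T^2$ and keep the polynomials with agreement at least $q/(8T)\ge2T\sqrt q$. Fewer than $16T$ remain, since $16T$ of them would cover at least $2q-128T^4>q$ points.

Any two listed polynomials coincide in at most $T^2$ points, and $128T^4<q$. So there is a point $t_0$ at which all of them differ. One recursive computation of $\operatorname{per}C(t_0)$ identifies $f$. Over all primes and orders, the error probability is at most $16m^2T^{-9}<1/3$. ∎

*Proof of Theorem 3.* **The verifiers.** Let $N=2m^2$. An instance $u=(A,z)$ consists of $A\in\{0,\dots,2^m-1\}^{m\times m}$ and $z\in\{0,1\}^N$, so $n=m^3+N$.

Read $\xi\in\{0,1\}^N$ as an $m\times m$ zero-one matrix $\Pi$ together with integers $t_1,\dots,t_m$ of $m$ bits each. Let $E_A(\xi)$ indicate that $\Pi$ is a permutation matrix and that $t_i<A_{ij}$ whenever $\Pi_{ij}=1$. Exactly $\operatorname{per}A<2^N$ strings satisfy $E_A$. Let $w_A\in\{0,1\}^N$ be the binary expansion of $\operatorname{per}A$. The variable
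$$Z(\xi)=E_A(\xi)-\mathbf 1[\operatorname{val}(\xi)<\operatorname{val}(w)]\in\{-1,0,1\}$$
has mean $2^{-N}(\operatorname{per}A-\operatorname{val}(w))$. We square this mean by multiplying independent copies, a standard device in counting complexity [8].

Fix a power of two $\omega\le\min\{\delta-\frac12,\frac{1-\delta}2\}$. Put $\eta=\omega4^{-N-1}$, and let $\theta$ be the multiple of $\eta$ in $[\delta+\eta,\delta+2\eta)$. The verifier $V$ uses $M=O(m^2)$ coins to draw $\xi,\xi'\in\{0,1\}^N$ and $\zeta\in\{0,\eta,\dots,1-\eta\}$. It accepts if
$$\zeta<\theta-\omega Z(\xi)Z(\xi').$$
The right side is always a multiple of $\eta$ in $[\frac12,1]$. Hence
$$\tfrac12\le p(u,w)=\theta-4\eta\big(\operatorname{per}A-\operatorname{val}(w)\big)^2.\tag{2}$$
A second verifier $V'$ runs $V$ if $\langle w,z\rangle=1$ over $\mathbb F_2$, and otherwise outputs its first coin. Its acceptance probability satisfies $\frac12\le p'\le p$.

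**The networks.** Take $L=16m^5$. Then $B=O(m^3)$ and $d_0=O(m^8)$. For large $m$,
$$4M/\sqrt L<\delta-\tfrac12\qquad\text{and}\qquad B\exp(-L/128)\le\eta.$$
Choose $m=\lfloor d^{\alpha/9}\rfloor$ if $h(d)=d^\alpha$, and $m=\lfloor\log^{1.1}d\rfloor$ if $h(d)=\log^9d$. In both cases $d_0<h(d)$ for large $d$, and the fraction of atypical inputs is negligible.

Set $\Phi_d=\Phi_V$ and $\Phi'_d=\Phi_{V'}$, with arbitrary definitions for the finitely many small $d$. Both consist of a constant number of layers of Boolean gates, comparisons, thresholds and parities.

**Their relevant sets.** Let $x$ be typical, with $u(x)=(A,z)$. Lemma 2(i) with $w=w_A$ gives a set with $v(S)\ge\theta-\eta\ge\delta$. Thus $k^*(\Phi_d,x)\le d_0<h(d)$, as claimed.

Conversely, let $S\ne[d]$ be δ-relevant for $\Phi_d$ and $x$. If an instance coordinate were free, Lemma 2(iii) would give $Q(S)\le\frac12(\theta-\frac12)<\delta-\frac12$, contrary to Lemma 2(ii). So $u(y)=u(x)$ always holds. Since $p\ge\frac12$, Lemma 2(ii) now yields
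$$\mathbb E_S\,p(u(x),w(y))\ge\delta.\tag{3}$$
By (2), this implies $4\eta\Pr_S(w(y)\ne w_A)\le\theta-\delta<2\eta$. Therefore
$$\Pr\nolimits_S\big(w(y)=w_A\big)>\tfrac12.\tag{4}$$

The derivation of (3) also applies to $\Phi'_d$ and $p'$. If $\langle w_A,z\rangle=0$, then $p'(u(x),w)<\delta$ for every $w$, so no proper subset of $[d]$ is δ-relevant. If $\langle w_A,z\rangle=1$, Lemma 2(i) applies as before. Hence
$$k^*(\Phi'_d,x)\ \begin{cases}<h(d)&\text{if }\langle w_A,z\rangle=1,\\=d&\text{if }\langle w_A,z\rangle=0.\end{cases}\tag{5}$$

**The reductions.** Suppose an algorithm achieves (a). Given a uniform matrix $A$, complete it to a uniform input $x$ and run the algorithm to obtain $S$. Sample $y$ and output $w(y)$. By (4), this equals $w_A$ with probability at least $d^{-C}/4$ for large $d$.

Suppose an algorithm achieves (b). Given $(A,z)$, complete it to $x$ at random and test whether the answer is below $d$. By (5), this predicts $\langle w_A,z\rangle$ with probability at least $\frac12+\varepsilon$, where $\varepsilon=d^{-C}/2$. For at least a fraction $\varepsilon$ of the matrices $A$, the conditional success probability is at least $\frac12+\frac\varepsilon2$. From such a predictor, the Goldreich–Levin algorithm [9] recovers $w_A$ in time $(N/\varepsilon)^{O(1)}$ with probability $(\varepsilon/N)^{O(1)}$.

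In either case we compute random permanents in time $d^{O(1)}$ with probability $d^{-O(1)}$. Every large $m$ arises from some $d$, so Lemma 3 applies.

For $h(d)=d^\alpha$ we may take $T(m)=m^{O(1)}$. The zero-one permanent is #P-hard [20], so $\mathsf{PP}\subseteq\mathsf{BPP}$. For $h(d)=\log^9d$ we may take $T(m)=2^{O(m^{10/11})}$. The zero-one permanent then has a randomised $2^{o(m)}$-time algorithm, which contradicts randomised ETH [7, Theorem 1.3(iii)]. ∎

## 4 Problem relaxations

### 4.1 Probability gap

Theorems 1–3 take the threshold δ literally, as Definition 1 does, and their proofs use probabilities very close to it. Under a cryptographic hypothesis, hardness on almost every input survives a gap from almost 1 down to almost $1/2$.

**Theorem 4.** *Assume that one-way permutations $f\colon\{0,1\}^n\to\{0,1\}^n$ exist, and let $\alpha\in(0,1)$. There are circuits $\Psi_d$, constructible in time $\operatorname{poly}(d)$, for which all but a negligible fraction of the inputs have a $(1-d^{-\omega(1)})$-relevant set of size at most $d^\alpha$. Yet for no constants $\delta>1/2$ and $C$ does a randomised polynomial time algorithm find a δ-relevant set $S\ne[d]$ with probability at least $d^{-C}$ for all large $d$.*

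*Proof.* Let $\Psi_d=\Phi_V$, where
$$n=N=\lfloor d^{\alpha/3}\rfloor,\quad M=1,\quad L=16n,\quad V(u,w,r)=\mathbf 1[f(w)=u]\vee r.$$
Here $d_0=O(n^2)$, so Lemma 2(i) with $w=f^{-1}(u(x))$ gives the small relevant sets.

Let $x$ be typical and let $S\neq[d]$ be δ-relevant. For large $d$, Lemma 2(ii) gives
$$\Pr\nolimits_S\big(f(w(y))=u(y)=u'(y)\big)\ge2\delta-1.$$
By Lemma 2(iii), at most $j=\lfloor-\log(2\delta-1)\rfloor$ instance coordinates are free.

To invert $f$ at a uniform point $u^*$, choose $e$ uniformly among the vectors of weight at most $j$. Choose $x$ uniformly subject to $u(x)=u^*\oplus e$. Run the algorithm, sample $y$, and output $w(y)$.

The input $x$ is uniform, and $e$ is independent of $(x,S,y)$. With probability at least $(2\delta-1)d^{-C}/2$, we have $f(w(y))=u(y)$ and $|u(y)\oplus u(x)|\le j$. Conditioned on this event, $e=u(y)\oplus u(x)$ with probability at least $(n+1)^{-j}$, and then $f(w(y))=u^*$. We have inverted $f$ with inverse polynomial probability, a contradiction. ∎

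### 4.2 Preprocessing the classifier

When the classifier is fixed, one may spend unlimited time compiling it into a table of polynomial size. The reductions for Theorem 3 use the algorithm as a black box. They therefore cover such tables under the non-uniform versions of the hypotheses. In this model the factor $d/\log^9d$ is optimal up to the power of the logarithm.

**Proposition 1.** *Fix $C>0$. Every classifier has a table of size $\operatorname{poly}(d)$ from which, given $x$ and $\Phi(x)$, a δ-relevant set can be read in polynomial time. For all but a fraction $d^{-C}$ of the inputs, this set has size at most $(d/\log d)\,k^*(\Phi,x)$.*

*Proof.* Let $\ell=\lceil\log d\rceil$. For each label $b$, list all conjunctions of at most $\ell$ literals conditioned on which $\Phi=b$ has probability at least δ. Order them by increasing length. Form a decision list in which each conjunction outputs its set of variables and the default output is $[d]$. For $\Phi(x)=b$, this list returns a smallest relevant set if $k^*\le\ell$, and returns $[d]$ otherwise. In both cases the size bound holds.

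Lovett, Wu and Zhang [14, Theorem 2.2] show that every decision list of width $\ell$ agrees, on a fraction at least $1-\varepsilon$ of the inputs, with a sublist of $(2+\ell^{-1}\log(1/\varepsilon))^{O(\ell)}$ rules that includes the default rule. For $\varepsilon=d^{-C}/2$ the two sublists have polynomial size. On inputs with the corresponding label, every output of a sublist is still δ-relevant. ∎

## 5 Conclusion

For Min-Relevant-Input, the algorithm that ignores the classifier has the best polynomial time approximation factor unless $\mathsf P=\mathsf{PP}$. The difficulty extends to typical inputs: under a necessary worst-case hypothesis, one explicit family of networks has short explanations almost everywhere, while no efficient algorithm finds any non-trivial explanation with inverse polynomial probability. Our networks are constructed rather than trained. They show that a general guarantee for an explanation method needs assumptions on the classifier beyond constant depth, even if it is required only for typical inputs. The exact power of the logarithm for fixed classifiers remains open.
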